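# Optimal Betting on Anything but a Coin is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prompted by an experiment of Haghani and Dewey [2], Viswanathan [1] showed how to bet optimally on repeated flips of a biased coin under a general concave utility. The optimal wealth depends only on the number of heads, so the exponential game tree collapses. He suggested that the method might extend to more complex games. This note determines exactly which repeated gambles admit an efficient solution. Fix any favourable die with at least three distinct payoffs. Computing the optimal expected utility for an explicitly given concave utility is then PSPACE-complete, and computing the optimal first bet is PSPACE-hard. Thus, unless P = PSPACE, the coin is the only tractable case. Even allowing a tie is fatal. If the odds may change from round to round, the same complexity arises for two familiar utilities: a capped cash prize, and log utility with extraneous wealth.

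## 1 Setup

A *die* has distinct rational payoffs $r_1,\dots,r_m$ with rational probabilities $p_i>0$. The worst face loses the stake, so $\min r_i=-1$. We assume $\sum p_ir_i>0$, since otherwise there is no reason to bet. A face with payoff 0 is a *push*.

A player with wealth $g$ stakes any real amount $s\in[0,g]$, and has $g+sr_i$ after face $i$. Rolls are independent. Write $V_n(g)$ for the largest expected utility $E[F(g_{\rm final})]$ over $n$ rolls.

The die is fixed. The input consists of $n$ and $L$ in unary, a rational $g$, and a continuous, concave, nondecreasing, piecewise quadratic $F$, listed by its rational breakpoints and coefficients. The *value problem* is to find $V_n(g)$ to within $2^{-L}$. We call a numerical problem PSPACE-complete if it can be solved in polynomial space and is PSPACE-hard under polynomial-time oracle reductions. Our reductions make at most three calls.

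**Theorem 1.** *Fix a die with $m$ faces.*

*(a) If $m=2$, the value and an optimal first stake can be found exactly in polynomial time.*

*(b) If $m\ge3$, the value problem is PSPACE-complete. It is also PSPACE-hard to decide whether the optimal first stake exceeds a given rational, even when that stake is unique and differs from the rational by at least $2^{-L}$.*

Part (a) is essentially [1], and is an instance of the martingale method for complete markets [4]. Part (b) is the main result. There the difficulty is placed in the utility. It can instead be placed in the odds.

**Theorem 2.** *Let the input list $n$ independent gambles, to be offered in order.*

*(a) Suppose each gamble pays $+1$, $0$ or $-1$, with a win at least as likely as a loss. Let $F(g)=\min(g,1)$ and start from $g=1/2$. Deciding whether it is optimal to stake nothing on the first round is PSPACE-complete.*

*(b) Suppose each gamble has at most three payoffs, all at least $-1$. Let $F(g)=\log(w+g)$, where the extraneous wealth $w>0$ is part of the input. The value problem is PSPACE-complete.*

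When $w=0$, part (b) separates into $n$ one-variable Kelly problems [3].

The closest earlier lower bounds give #P-hardness. They cover scalar convex dynamic programs whose noise distributions are part of the input [5, 6], and two-stage stochastic linear programs [7, 8, 9]. PSPACE-hardness is known for games against nature with discrete choices [10], for compound options [11], and for stochastic programs in which decisions alter later distributions [7]. Here the problem is concave, with one real state, one real control, and noise that the player cannot influence. In Theorem 1 the noise is also identically distributed and independent of the input.

These results concern high accuracy. They are consistent with approximation schemes such as [5], whose cost is polynomial in the reciprocal of the error rather than in its logarithm.

We prove the hardness in Theorem 2 first, as it is shorter. Sections 5–7 prove the hardness in Theorem 1. All upper bounds are in Section 8.

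## 2 Notation and a hard problem

A quantity is *moderate* if it is at most $2^{\rm poly}$, for a fixed polynomial in the input length. Every parameter called "small enough" below can be taken to be the reciprocal of a moderate integer.

A node of the game tree has a *count* $N=(N_1,\dots,N_m)$, recording how often each face has appeared. We write $N+i$ for the count after one more face $i$, and $z^N=\prod z_i^{N_i}$. For a fixed die there are polynomially many counts.

We often use the following *digit rule*: if integers $c_i$ satisfy $|c_i|<Z$ and $\sum c_iZ^i=0$, then all $c_i$ vanish.

A *formula* is a statement
$$\forall\sigma_0\,\exists\sigma_1\,\forall\sigma_2\cdots\quad \tau+\sum_{a=0}^{k-1}\sigma_av_a=0,\qquad \sigma_a\in\{\pm1\},\tag{1}$$
with integers $\tau,v_a$ in binary. Deciding such subset-sum games is PSPACE-hard (see [12]). To recall why, take a quantified 3-CNF formula [14]. Let $t_c$ be the number of true literals in clause $c$ plus two new innermost existential bits. By the digit rule, $\sum_c4^c(t_c-3)=0$ can be arranged exactly when all clauses hold. Change bits to signs, and insert variables of weight zero to make the quantifiers alternate.

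The *guarded version* of (1) has two new first variables, of weights $U$ and $0$, and constant $\tau-U$, where $U>|\tau|+\sum|v_a|$. Setting its first variable to $+1$ recovers (1). Setting it to $-1$ gives a false statement.

Throughout, $Z=7+|\tau|+3\sum|v_a|$.

## 3 Hardness for a capped prize and for log utility with extraneous wealth

A *round* $(\pi,\alpha)$ is an even-money bet. It pushes with probability $\pi$, and wins or loses with probabilities $(1-\pi)(1\pm\varepsilon\alpha)/2$. Here $\alpha\ge0$ and $\varepsilon>0$ is small. Let $A$ be the sum of all the $\alpha$ used.

Take $F(g)=\min(g,1)$. Putting a round in front of a game with value $V$ gives the value
$$\pi V(g)+\frac{1-\pi}2\max_{|s|\le g}\big[(1+\varepsilon\alpha)V(g+s)+(1-\varepsilon\alpha)V(g-s)\big].$$
Negative stakes may be allowed here, as they are never better than their absolute values. The maximum is found by filling the steepest linear pieces of the two terms first.

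By induction, with $j$ rounds left, $V$ is linear on each of $2^j$ equal parts of $[0,1]$ and constant afterwards. Its decreasing list of slopes $M$ evolves by
$$M\mapsto \pi\,{\rm dup}(M)+(1-\pi)\,{\rm sort}\big((1+\varepsilon\alpha)M\cup(1-\varepsilon\alpha)M\big),\tag{2}$$
where dup repeats each entry. Compare the list $S$ that starts from $(0)$ and evolves by
$$S\mapsto \pi\,{\rm dup}(S)+(1-\pi)\,{\rm sort}\big((S+\alpha)\cup(S-\alpha)\big).\tag{3}$$
Sorting does not increase sup distance. Induction therefore gives, for $\varepsilon A\le1$,
$$\|M-1-\varepsilon S\|_\infty\le\prod(1+\varepsilon\alpha)-1-\varepsilon\sum\alpha\le\varepsilon^2A^2.\tag{4}$$

**The last rounds.** Choose an odd target $J^*=\sum_{i<\ell}c_i2^i$, with $c_i=\pm1$. End the game with the $\ell$ rounds $(0,\,2^i+c_i/(2\ell))$. Then $S$ has one entry $J+\mu(J)$ for each odd $J$ with $|J|<2^\ell$, and $|\mu(J)|\le1/2$. Moreover $\mu(J^*)=1/2$, while $\mu(J)\le 1/2-1/\ell$ for all other $J$.

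**The middle rounds.** Now prepend rounds whose $\alpha$ are even integers, with running total $A'$. For each even $E$ with $|E|\le2^\ell-A'$, two facts persist:

- no entry lies in $(E-\frac12,E+\frac12)$;
- the fraction of entries above $E$ is $(2^\ell-E)/2^{\ell+1}$.

They hold for the sorted union in (3) because this fraction is affine in $E$. The two lists being averaged then cross $E$ at the same rank, so the facts hold for their average.

For odd $J$ with both $J\pm1$ in this range, let $J+\mu(J)$ be the largest entry below $J+1$. The agreement of ranks gives
$$\mu_{\rm new}(J)=\pi\mu(J)+(1-\pi)\max\{\mu(J-\alpha),\mu(J+\alpha)\}.\tag{5}$$
Read (5) as a game with a token starting at $J=-1$. If $\pi=0$, player ∃ moves it by $\pm\alpha$. If $\pi=1/2$, player ∀ decides whether it stays or ∃ must move it. Suppose at most $k$ rounds have $\pi=1/2$, and put $\Delta=2^{-k}/\ell$. Then $\mu(-1)=1/2$ if ∃ can force the token to end at $J^*$, and $\mu(-1)\le1/2-\Delta$ otherwise.

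Encode the variables of (1) in order. An existential variable becomes the round $(0,2|v_a|)$. A universal variable becomes $(\frac12,4(Z^{a+1}+v_a))$ followed by $(0,2Z^{a+1})$. Set
$$J^*=-1-2\tau+2\sum_{a\text{ even}}(Z^{a+1}+v_a),$$
and take $2^\ell>2+|J^*|+A'$.

Let $\nu\in\{0,\pm1\}$ and $\sigma=\pm1$ be the directions of the two moves for a universal variable. They contribute
$$(2\nu+\sigma-1)Z^{a+1}+(2\nu-1)v_a$$
to $(J_{\rm final}-J^*)/2$. By the digit rule, ∃ can win only with $(\nu,\sigma)=(0,1)$ or $(1,-1)$. So ∀ chooses the sign of $v_a$, and ∃ wins exactly when (1) is true.

**The first round.** The list $S$ is symmetric under negation. By (4), the slopes just right and just left of $g=1/2$ are $1\pm\varepsilon(\mu(-1)-1)+O(\varepsilon^2A^2)$. Prepend the round $(0,(1+\Delta)/2)$. The right derivative of expected utility at stake zero is
$$\varepsilon\big(\mu(-1)-\tfrac12+\tfrac\Delta2\big)+O(\varepsilon^2A^2).$$
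For small enough $\varepsilon$, this is at least $\varepsilon\Delta/4$ if (1) is true, and negative otherwise. This proves the hardness in Theorem 2(a). It also shows that
$$V_n(\tfrac12)-V_{n-1}(\tfrac12)\ \begin{cases}\ge2^{-n}\varepsilon\Delta/4&\text{if (1) is true,}\\=0&\text{otherwise,}\end{cases}\tag{6}$$
where $V_{n-1}$ omits the first round.

**Log utility.** Put $h=8\varepsilon A$ and $\hat F(x)=x-h\,{\rm dist}(x,[0,1])$ on $\mathbb R$. Replacing the capped utility by $\hat F$ leaves the values on $[0,1]$ unchanged, even with unrestricted stakes. Indeed, write $\Pi_\pm=\prod(1\pm\varepsilon\alpha)$. The interior slopes stay in $[\Pi_-,\Pi_+]$. The left slope stays at least $(1+h)\Pi_-\ge\Pi_+$, and the right slope at most $(1-h)\Pi_+\le\Pi_-$. So the outer pieces never enter the merge.

Two further rounds make $\log(w+g)$ imitate $\hat F$. Let $\rho=h^3$ and $w=\rho^{-2}$. The final round pays $w^2-1$ with probability $1/(w+1)$, and 0 otherwise. The player stakes everything. After multiplying utility by $w+1$ and dropping a constant, the value is
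$$U_1(x)=w\log(1+x/w)+\log(x+1/w).$$
The round before it pays $1/\rho-1/2$ with probability $\rho$, and $-1/2$ otherwise. Call the resulting value $U_2$.

For $x\in[1,2]$, the stake $2(x-1)$ gives a wealth $Y\ge1$ with $EY=2x-1$ and $EY^2=O(1/\rho)$. Since $w\log(1+Y/w)\ge Y-Y^2/(2w)$,
$$U_2(x)\ge2x-1-O(\rho)\qquad(1\le x\le2).$$
For any $x\ge0$, with $y=x+1/w$,
$$U_2(x)\le\max_{0\le s\le y}\big[y+s/2+\log(y-s/2)\big]+\rho\log(1+2/\rho).$$
The maximum equals $y+\log y$ for $y\le1$, then $2y-1$ on $[1,2]$, then $3y/2+\log(y/2)$. It lies below $2y-1$ by at least a constant times $\min(d,d^2)$, where $d={\rm dist}(y,[1,2])$. That deficit is at least $2hd-O(h^2)$. Hence
$$U_2(x)\le1+2\hat F(x-1)+O(h^2)\qquad(x\ge0).$$

Append these two rounds and start from wealth $3/2$. The player can follow an optimal capped strategy shifted by 1, which stays in $[1,2]$. The two bounds therefore show that the normalized value is $1+2V_n(\frac12)+O(\varepsilon^2A^2)$. The same holds without the first round. For small enough $\varepsilon$, two evaluations distinguish the cases in (6). This proves the hardness in Theorem 2(b).

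## 4 Example

Let every round win, push and lose with probabilities $0.6$, $0.2$ and $0.2$, and let $F(g)=\min(g,1)$. By (2), the slopes of $V_1$ are $(1.4,\,0.6)$, and those of $V_2$ are $(1.96,\,1,\,0.68,\,0.36)$.

From wealth $1/2$, the unique optimal stake is $1/4$ with three rolls left, and $1/2$ with two left. So in a three-roll game, a win followed by a push leaves $3/4$, while a push followed by a win leaves $1$. The tree does not recombine. Wealth remembers the order of the rolls, and we now use this memory to compute.

## 5 General utility functions and a hedging game

Fix a die with $m\ge3$. We first find a constant-proportion strategy whose final wealth reveals the count. We then study small deviations from it, measured in units of its wealth. This change of units is standard in sensitivity analysis [13].

**Lemma 3.** *There is a rational $b\in(0,1)$ such that, with $z_i=1+br_i$, the numbers $z^N$ with $|N|=n$ are distinct for every $n$. In time polynomial in $n$ one can find rationals $d_i>0$ with*
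$$\sum p_id_i=1,\qquad\sum p_id_ir_i=0,\qquad z^N<z^{N'}\Rightarrow d^N>d^{N'}\quad(|N|=|N'|=n).$$

*Proof.* Write $r_i=R_i/D$ with integers $R_i$ and $D>0$. Choose distinct primes $\ell_i$ exceeding all $|R_j-R_{j'}|$. Choose $M>D$ with $M\equiv-R_i\pmod{\ell_i}$ for all $i$, and put $b=D/M$. Then $\ell_i$ divides $M+R_j$ only for $j=i$. So $M^nz^N=\prod(M+R_i)^{N_i}$ determines $N$. Any two of these integers have ratio at least $1+C^{-n}$, for a constant $C$.

The function $\gamma\mapsto\sum p_ir_iz_i^{-\gamma}$ is positive at 0, has negative derivative, and tends to $-\infty$. At its root, numbers $d_i$ proportional to $z_i^{-\gamma}$ have all the stated properties except rationality. Approximate them to $O(n)$ bits, and adjust two coordinates to restore the two linear equations. The ratio bound ensures that the order is preserved. ∎

Put $u_i=r_i/z_i$. These numbers have the same signs and order as the $r_i$.

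In the *hedging game*, a *plan* chooses a real move $\beta_v$ at each internal node $v$ of the tree. The position changes from $x_v$ to $x_v+\beta_vu_i$ on face $i$. The *size* of a plan is $\max|x_v|$. Its *cost* is the sum over all leaves $\omega$ of $f_{N(\omega)}(x_\omega)$. Each $f_N$ is listed with rational data, and is one of:

1. an affine function on $\mathbb R$;
2. an affine function on a compact interval, and $+\infty$ elsewhere;
3. a finite convex piecewise quadratic function, strictly convex on its two unbounded pieces.

A function finite only at $P$ is *pinned* at $P$. The least remaining cost obeys
$$\varphi_N(x)=\inf_\beta\sum_i\varphi_{N+i}(x+\beta u_i),\qquad\varphi_N=f_N\ \text{ for }|N|=n.\tag{7}$$

To replace the infinite costs by finite penalties, we need to repair small violations.

**Lemma 4.** *There is a constant $C$, depending only on the die, with the following property. Assign a closed interval $I_\omega$ to each leaf, and suppose some plan from $x$ ends in all of them. If another plan from $x$ misses each by at most $e$, its positions can be changed by at most $C^ne$ to give a plan from $x$ that ends in all of them.*

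*Proof.* Hoffman's theorem [15] says that the distance to a nonempty polyhedron $\{y:Ay\le c\}$ is at most $H$ times the largest constraint violation, where $H$ depends only on $A$. Take one $H\ge1$ for all systems with rows among $\pm(1,u_i)$, or among $\pm u_i$.

Let $I_v$ be the set of positions at $v$ from which all intervals below can be met. It is a nonempty closed interval, being the projection of $\{(y,\beta):y+\beta u_i\in I_{vi}\text{ for all }i\}$. Working up from the leaves gives ${\rm dist}(x_v,I_v)\le H^ne$.

Now work down from the root. Suppose the new position at $v$ lies in $I_v$ and differs from the old one by at most $e'$. The old move then misses each $I_{vi}$ by at most $e'+H^ne$. A change of at most $H(e'+H^ne)$ makes it feasible. Iterating this estimate proves the lemma. ∎

**Proposition 5.** *Given a hedging game and a rational $x$ with $\varphi_0(x)$ finite, one can compute in polynomial time a utility $F$, a wealth $g$, and rationals $c$ and $c',\varepsilon>0$ such that*
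$$V_n(g)=c-c'\varphi_0(x).$$
*If all optimal plans have the same first move $\beta$, the optimal first stake is unique and equals $bg+\varepsilon\beta$.*

*Proof.* **An optimal plan of moderate size exists.** Repairing the plan with all moves zero gives a plan of moderate size and moderate cost.

Let $\Omega$ be the set of leaves with costs of kind 2 or 3. On these, $f_N(y)\ge y^2/B_0-B_0$ for a moderate $B_0$. Two plans of finite cost that agree on $\Omega$ have equal cost, since otherwise the line through them would give $\varphi_0(x)=-\infty$.

Given a plan of finite cost, let $Y=\max_\Omega|x_\omega|$. Repair the zero plan so that it agrees with the given one on $\Omega$. The result has the same cost, and size at most $|x|+C^n(Y+|x|)$. Its cost is therefore at least $Y^2/B_0-B_1(1+Y)$ with $B_1$ moderate. So the infimum may be restricted to plans of some moderate size $B$, and it is attained by compactness.

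**The costs can be made finite.** Replace each cost of kind 2 by its affine extension plus $\Theta$ times the distance to its interval. Call the resulting costs $\tilde f_N$.

Consider a plan of size at most $B+1$ whose largest violation is $e>0$. Its repair has moderate size. On plans of that size the unpenalized total cost has a moderate Lipschitz constant $\Lambda$. So the penalized cost is at least $\varphi_0(x)+(\Theta-\Lambda C^n)e$. Take $\Theta>\Lambda C^n$. Among plans of size at most $B+1$, the minimum and the minimizers are then unchanged.

**The utility.** For small enough $\varepsilon$, the windows $\{z^N(1+\varepsilon y):|y|\le B+1\}$, for $|N|=n$, are positive and disjoint. On them set
$$F\big(z^N(1+\varepsilon y)\big)=C_N+\varepsilon z^Nd^Ny-\varepsilon\lambda\,\tilde f_N(y)/p^N.$$
This is concave on each window. For small enough $\lambda>0$, its slopes there are so close to $d^N$ that they are positive and decrease from each window to the next. Extend $F$ linearly to the left of the first window and to the right of each window, using the end slopes. Choose the $C_N$ to make it continuous. This is a valid utility of polynomial description length.

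Let $g=1+\varepsilon x$. Associate with a plan the wealths $z^N(1+\varepsilon x_v)$ and the stakes $z^N\big(b(1+\varepsilon x_v)+\varepsilon\beta_v\big)$. This is an affine bijection between plans and strategies with unrestricted stakes. For small enough $\varepsilon$, plans of size at most $B+1$ give legal stakes.

The numbers $p_id_iz_i$ sum to 1, and $\sum p_id_iz_iu_i=0$. Hence $\sum_\omega p^Nd^Nz^Nx_\omega=x$ for every plan. The expected utility of a plan of size at most $B+1$ is thus a computable constant minus $\varepsilon\lambda$ times its penalized cost.

An optimal plan of size at most $B$ therefore gives a local maximum of expected utility. By concavity it is a global maximum. Any other optimal strategy can be mixed with this one, with small positive weight, to give an optimal plan of size at most $B+1$. This proves the last claim. ∎

It remains to build hard hedging games. The truth of a formula will appear as the curvature of $\varphi_0$ at one point. Fix a rational $q\in(0,1)$, put $\bar q=1-q$ and $\kappa=q\bar q$, and define
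$$(R_1\diamond R_2)(\eta)=\min\{qR_1(\eta_1)+\bar qR_2(\eta_2):q\eta_1+\bar q\eta_2=\eta\}.$$
Given $K\ge1$ and $\delta_0\in(0,1]$, put $K'=256K^3/\kappa$. Call $R$ *soft* if $R(\eta)\le K\eta^2$ for all $\eta$. Call it *stiff* if $R(\eta)\ge K'\eta^2$ for $|\eta|\le\delta_0$.

**Lemma 6.** *The hardness in Theorem 1(b) follows if, from any formula, one can compute in polynomial time a hedging game and rationals $x_0,K,\delta_0$ with these properties.*

*(i) $\varphi_0(x_0+\eta)$ is an affine function plus a finite function $R(\eta)$ with $R(0)=0$. The function $R$ is stiff if the formula is true, and soft otherwise.*

*(ii) Choosing the first move from $x_0+\eta$ is the minimization in $(R_1\diamond R_2)(\eta)$, with $\eta_1$ a computable nonconstant affine function of that move. Both $R_i$ are finite and strictly convex, vanish at 0, and are at least $\eta^2/2$ on $[-1,1]$. For a guarded formula, $R_2$ is soft, and $R_1$ is stiff or soft according as the original formula is true or false.*

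*Proof.* By (i), the second difference of $\varphi_0$ at $x_0$ with step $\delta_0$ is at least $2K'\delta_0^2$ or at most $2K\delta_0^2$. By Proposition 5, three calls to the value problem decide which.

For the stake, use the guarded formula and start at $x_0+\delta$, where $\delta=\kappa\delta_0$. The minimizer in (ii) is unique and has $0\le\eta_i\le\delta_0$.

If $R_1$ is stiff, comparison with $(0,\delta/\bar q)$ gives $qK'\eta_1^2\le K\delta^2/\bar q$. Thus $\eta_1\le\delta/(16K)$.

If $R_1$ is soft, let $\zeta$ be a common subgradient of $R_1$ at $\eta_1$ and $R_2$ at $\eta_2$. The quadratic bounds give $\eta_2/2\le\zeta\le4K\eta_1$. Thus $\eta_1\ge\delta/(8K)$.

Proposition 5 turns this into a gap of at least $2^{-\rm poly}$ in the unique first stake. Its direction is immaterial, as PSPACE is closed under complement. ∎

Both constructions use the same two devices. First, for nonzero rationals $c_i$ and positive rationals $\theta_i$, the functions $\psi_N(x)=\varphi_N(c^Nx)/\theta^N$ satisfy $\psi_0=\varphi_0$ and
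$$\psi_N(x)=\inf_\beta\sum_i\theta_i\,\psi_{N+i}\big((x+\beta u_i)/c_i\big).\tag{8}$$
We may prescribe the final costs in this form.

Second, the strictly convex function
$$\Gamma(x)=\max\{x^2/2,\ x^2/4+|x|/8\}$$
tests whether an integer is zero. It equals $x^2/2$ at 0 and outside $(-\frac12,\frac12)$, and exceeds it by at most $1/64$. For an integer $S$, put $\Gamma_S(\eta)=\Gamma(S+\eta)-\Gamma(S)-S\eta$. Then
$$\Gamma_S(\eta)\ge\eta^2/2,\qquad\Gamma_0(\eta)\ge|\eta|/8,\qquad\Gamma_S(\eta)\le\eta^2\quad(S\ne0).\tag{9}$$

## 6 Dice with at least three nonzero payoffs

Let faces 1 and 2 have the smallest positive and the largest negative payoff. Let face 3 be any other face with nonzero payoff. Give cost zero to all counts involving further faces, so those faces drop out of (7).

The numbers $h_i=u_i/(u_3-u_i)$, for $i=1,2$, have opposite signs. Take
$$c_i=1-u_i/u_3\ \ (i=1,2),\qquad c_3=1/(h_1-h_2),\qquad q=-c_3h_2\in(0,1),$$
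and $\theta=(q,\bar q,1)$. Write counts as $(a,j,l)$, and use $t=(x+\beta u_3)/c_3$ as the move. Then (8) becomes
$$\psi_{a,j,l}(x)=\inf_t\big\{q\,\psi_{a+1,j,l}(x+\bar qt)+\bar q\,\psi_{a,j+1,l}(x-qt)+\psi_{a,j,l+1}(t)\big\}.\tag{10}$$

Call $a$ the row and $j$ the column. The computation takes place in the plane $l=0$, where leaving row $a$ at column $j$ will mean choosing $\sigma_a=(-1)^j$. The counts with $l\ge1$ serve to force the move in odd rows and leave it free in even rows.

**The reference moves.** Put $v_a=0$ for $a\ge k$. Set $G(a,j)=0$ when $a+j=n$, and define backwards
$$t_{aj}=G(a,j+1)-G(a+1,j)+(-1)^jv_a,\qquad G(a,j)=G(a,j+1)-qt_{aj}.$$
Call $S=x+G(a,j)$ the *score*. Under the move $t_{aj}$, face 2 leaves the score unchanged and face 1 adds $(-1)^jv_a$. Start at $x_0=\tau-G(0,0)$.

**Costs for $l\ge1$.** We arrange that $\psi_{a,j,l}$ is pinned at a point $P(a,j,l)$ for odd $a$, and is affine with slope $\Lambda(a,j,l)$ for even $a$.

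Recursion (10) preserves this pattern. For odd $a$, two pinned children determine $t$ and $x$, and the remaining child is finite. For even $a$, the one pinned child determines $t$ as an affine function of $x$. Substitution gives
$$P(a,j,l)=P(a,j+1,l)+qP(a,j,l+1),$$
$$\Lambda(a,j,l)=\Lambda(a,j+1,l)-\Lambda(a,j,l+1)/\bar q.$$
These equations can be solved for increasing $l$, starting from arbitrary values at $l=1$. We choose
$$P(a,j,1)=t_{aj},\qquad\Lambda(a,j,1)=-\kappa t_{aj}.$$
The resulting numbers at $a+j+l=n$ have polynomial length. They define the final costs.

**Costs for $l=0$.** At $a+j=n$, use $x^2/2$ if $a<k$ and $\Gamma(x)$ if $a\ge k$. We claim that at each position $x$ with integer score $S$,
$$\psi_{a,j,0}(x+\eta)=\psi_{a,j,0}(x)+x\eta+R_{a,j,S}(\eta).$$
At the final level, $R$ is $\eta^2/2$ or $\Gamma_S$. At earlier levels,
$$R_{a,j,S}=\begin{cases}qR_1+\bar qR_2&a\text{ odd},\\ R_1\diamond R_2&a\text{ even},\end{cases}\tag{11}$$
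where $R_1=R_{a+1,j,S+(-1)^jv_a}$ and $R_2=R_{a,j+1,S}$.

To check this, put $t=t_{aj}+y$ in (10). The first two children are displaced by $\eta_1=\eta+\bar qy$ and $\eta_2=\eta-qy$. Their linear terms sum to
$$q(x+\bar qt_{aj})\eta_1+\bar q(x-qt_{aj})\eta_2=x\eta+\kappa t_{aj}y.$$
In an odd row the third child forces $y=0$. In an even row it cancels $\kappa t_{aj}y$. This gives (11). The same induction shows that every $R$ is finite, strictly convex, zero at 0, and at least $\eta^2/2$.

For $a\ge k$ the score is constant. Both operations in (11) fix a pair of equal convex functions, so $R_{a,j,S}=\Gamma_S$.

For $a\le k$, call $(a,S)$ *true* if the part of (1) beginning at $\sigma_a$ is true with constant $S$. We prove two bounds by downward induction on $a$. At $a=k$ both follow from (9).

**If $(a,S)$ is false, then $R_{a,j,S}(\eta)\le\kappa^{-(k-a)}\eta^2$.**

In an odd row every exit is false. Here $R$ is a convex combination of the functions at the exits and the final function $\eta^2/2$, so the bound holds.

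In an even row, $R(\eta)\le qR_1(\eta/q)$ and $R(\eta)\le\bar qR_2(\eta/\bar q)$. One of the exits at columns $j$ and $j+1$ is false. Passing to it, or to the final level if that comes first, multiplies the bound by at most $1/\kappa$.

For the second bound, use the conjugate $R^*(\zeta)=\sup_\eta(\zeta\eta-R(\eta))$. Let $s=n-a-j$ and $D=(n+1)/\kappa^3$.

**If $(a,S)$ is true, then $R^*_{a,j,S}(\zeta)\le D^{k-a}\bar q^{\,s}\zeta^2$ for $|\zeta|\le\kappa^{k-a}/8$.**

For $a<k$ and $s\le1$ this follows from $R^*\le\zeta^2/2$. So let $s\ge2$, and write $R^{(i)}$ for the function at the exit in column $j+i$. That exit has $s-1-i$ rolls left.

In an even row every exit is true. Since $(R_1\diamond R_2)^*=qR_1^*+\bar qR_2^*$,
$$R^*(\zeta)=\sum_{i<s}q\bar q^{\,i}(R^{(i)})^*(\zeta)+\bar q^{\,s}\zeta^2/2\le(sq/\bar q+1)D^{k-a-1}\bar q^{\,s}\zeta^2.$$
In an odd row some exit $i\in\{0,1\}$ is true, and $R\ge\kappa R^{(i)}$. Hence
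$$R^*(\zeta)\le\kappa(R^{(i)})^*(\zeta/\kappa)\le\kappa^{-1}D^{k-a-1}\bar q^{\,s-2}\zeta^2.$$
Both estimates imply the claimed bound.

**Conclusion of this case.** Take $K=\kappa^{-k}$. Choose $n=O(k^2)$, with $n>k$, so that $D^k\bar q^{\,n-1}\le1/(4K')$. Put $\delta_0=\kappa^k/(16K')$.

False states are soft. At the root and its children, true states are stiff: take $\zeta=2K'\eta$ in $R(\eta)\ge\zeta\eta-R^*(\zeta)$. The root lies in an even row. For a guarded formula, its second child has the false state $(0,\tau)$, and its first child represents the original formula. So Lemma 6 applies.

## 7 Dice that win, lose or push

The only remaining dice have three faces, with $u_1>0>u_2$ and $u_3=0$. Choose $c_1,c_2$ with $1/c_1+1/c_2=1$ and $u_1/c_1+u_2/c_2=0$. Take $c_3=1$ and all $\theta_i=1/2$. Then (8) reads
$$\psi_N(x)=\tfrac12\psi_{N+3}(x)+\tfrac12\inf_{x_1+x_2=x}\big[\psi_{N+1}(x_1)+\psi_{N+2}(x_2)\big].\tag{12}$$
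In this section $q=1/2$.

Describe a count by its *stage* $t=\min(N_1,N_2)$, its *distance* $\ell=|N_1-N_2|$, the sign $\sigma$ of $N_1-N_2$, and its *parity* $\chi=(-1)^{N_3}$. Call it a *hub* if $\ell=0$, a *gate* if $\ell=1$, and an *arm* if $\ell\ge2$.

A push reverses the parity. The other two children of a hub are the two gates of its stage. For $\ell\ge1$, the other two children have stage and distance $(t,\ell+1)$ and $(t+1,\ell-1)$.

Call the even stages below some $T$ *active*. They will be given integers $W_t,D_t$. For all other stages, $W_t=D_t=0$. Put $E_{t\sigma}=W_t+3\sigma D_t$ and $n=4T$. A large number $A$ will be chosen below.

**Arms.** In an inactive stage, pin the final cost at 0. In an active stage, make it linear with slope
$$\lambda=A\,{\rm sgn}(E_{t\sigma})\,\chi\,3^{\ell-2},$$
and restrict it to $|x|\le|E_{t\sigma}|/2^{t+1}$ when $\ell=2$. Final costs at hubs and gates will be of kind 3.

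The same descriptions of the arms hold at every level, up to finite constants. Hubs and gates remain finite convex functions of at least quadratic growth. We verify these statements together by backward induction.

An inactive arm has two children pinned at 0, including its push child. Its remaining child is finite at 0. So it is pinned at 0.

An active arm has an outward child that is affine with slope $3\lambda$. Its inward child is pinned or is a gate. The infimum in (12) is thus affine with slope $3\lambda$. The push child has slope $-\lambda$ on the prescribed domain, and the average slope is $\lambda$.

At hubs and gates the infimum is finite and convex, and the push child supplies the growth.

**Hubs and gates.** Rescale once more by $\Psi(X)=c\,\psi(X/c)$, with $c=2^t$ at hubs and $c=2^{t+1}$ at gates. Up to constants, (12) becomes
$$\Psi_{\rm hub}=\tfrac12\Psi_{\rm push}+\tfrac12\,\Psi_+\diamond\Psi_-,$$
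$$\Psi_{\rm gate}(X)=\tfrac12\Psi_{\rm push}(X)+\tfrac12\min_{|y|\le|E_{t\sigma}|}\big[\Psi_{\rm next}(X+y)+A|y-\chi E_{t\sigma}|\big].\tag{13}$$
Here $\pm$ denote the two gates, and "next" denotes the hub of stage $t+1$.

Define $\gamma_t=\gamma_{t\sigma}=0$ for $t\ge T$, and backwards
$$\gamma_{t\sigma}=(E_{t\sigma}+\gamma_{t+1})/3,\qquad\gamma_t=(\gamma_{t+}+\gamma_{t-})/6.$$
Write $\gamma$ for $\gamma_t$ at a hub and $\gamma_{t\sigma}$ at a gate. The final costs are $\Psi(X)=X^2/2+\gamma\chi X$ for $t<T$, and $\Gamma(X)$ for $t\ge T$.

Starting at an integer $x_0$, consider the following reference moves:

- a push leaves $X$ unchanged;
- passing from a hub to gate $\sigma$ adds $-\sigma\chi D_t$;
- passing from gate $\sigma$ to the next hub adds $\chi E_{t\sigma}$.

Every position so reached is an integer. Take
$$A=1+|x_0|+\sum_t(|W_t|+4|D_t|)+\max|\gamma|,$$
so that $|X+\gamma\chi|\le A-1$ at these positions. There define
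$$R(\eta)=\Psi(X+\eta)-\Psi(X)-(X+\gamma\chi)\eta.$$

The subtracted slopes are consistent with (13). The push child has slope $X-\gamma\chi$. Each other reference child has slope $X+3\gamma\chi$; at a hub this uses $\gamma_{t\sigma}=3\gamma_t+\sigma D_t$. Backward induction therefore gives
$$R_{\rm hub}=\tfrac12R_{\rm push}+\tfrac12\,R_+\diamond R_-,\qquad R_{\rm gate}=\tfrac12R_{\rm push}+\tfrac12\tilde R,\tag{14}$$
where
$$\tilde R(\eta)=\min_e\big[R_{\rm next}(\eta+e)+\zeta e+A|e|\big].$$
Here $\zeta$ is the slope subtracted at the next hub, and $e$ ranges over an interval containing 0.

Since $|\zeta|\le A-1$, we have $\tilde R\le R_{\rm next}$, and every 1-Lipschitz function below $R_{\rm next}$ is also below $\tilde R$. In particular $\tilde R\ge0$ and $\tilde R(0)=0$, as the induction requires. Every $R$ dominates the convex function that equals $\eta^2/2$ on $[-1,1]$ and $|\eta|-\frac12$ elsewhere. Every $R$ is also strictly convex, by its push term.

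**The game.** Let ∃ decide at every step whether to push or to advance. On an advance from a hub, ∀ picks the gate. Player ∃ wins if play ends at a stage $t\ge T$ with $X=0$. With $s$ rolls left,
$$\text{∃ wins}\ \Rightarrow\ R(\eta)\ge2^{-s-3}|\eta|,\qquad\text{∃ loses}\ \Rightarrow\ R(\eta)\le2^s\eta^2.\tag{15}$$
This follows from (9) and (14) by induction. For the first bound, $\diamond$ preserves a lower bound $c|\eta|$ shared by both arguments. For the second, $(R_+\diamond R_-)(\eta)\le\frac12R_\sigma(2\eta)$ for either $\sigma$.

As $n=4T$, player ∃ has time to choose the parity at every hub and gate before stage $T$. Extra pushes give no further options. So in each stage ∃ picks $\chi$, then ∀ picks $\sigma$, then ∃ picks $\chi'$. The position increases by
$$\chi'W_t+\sigma(3\chi'-\chi)D_t.$$

Now encode (1) in successive active stages. An existential variable uses one stage, with $(W,D)=(v_a,0)$. A universal variable uses two, with
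$$(W,D)=(Z^{2a+2},\,Z^{2a+1})\quad\text{and then}\quad(v_a-2Z^{2a+1},\,0).$$
Start at $x_0=\tau-\sum_{a\text{ even}}Z^{2a+2}$. If $\chi''$ is the parity at the second gate, a universal variable contributes
$$(\chi'-1)Z^{2a+2}+\big(\sigma(3\chi'-\chi)-2\chi''\big)Z^{2a+1}+\chi''v_a$$
to the final position. By the digit rule, ∃ can win only by taking $\chi=\chi'=1$ and $\chi''=\sigma$.

Hence ∃ wins exactly when (1) is true. From the root's child at gate $\sigma$, she wins exactly when (1) is true with $\sigma_0$ fixed to $\sigma$. By (15), Lemma 6 applies with $K=2^n$ and $\delta_0=2^{-n-3}/K'$. This completes the hardness proof for every die with $m\ge3$.

The value problem remains hard for differentiable utilities, as assumed in [1]. Rounding each corner of $F$ by a short parabola changes it uniformly by less than $2^{-L-1}$, at polynomial cost in description length.

## 8 What can be calculated efficiently

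**Polynomial space suffices.** In both theorems, all attainable wealths are moderate, and $F$ has a moderate Lipschitz constant. Rounding every betting fraction to a multiple of $2^{-L'}$ therefore changes expected utility by at most a moderate multiple of $2^{-L'}$. A polynomial $L'$ gives the required accuracy. Depth-first evaluation of this finite game uses polynomial space.

In Theorem 2(a), recursion (2) shows that $V_n(\frac12)$ and $V_{n-1}(\frac12)$ have a moderate common denominator. Their equality can thus be decided exactly. This completes Theorems 1(b) and 2.

**Polynomial time suffices for a coin.** We follow [1], allowing uneven odds and flat pieces of $F$. Let $P_j$ be the probability of $j$ wins. Let $Q_j$ be the same probability under the bias that makes the bet fair.

Under that bias every strategy has expected final wealth $g$. Averaging wealth over paths with $j$ wins preserves this constraint and does not lower expected utility. So the value is at most
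$$\max\Big\{\sum_jP_jF(x_j):x_j\ge0,\ \sum_jQ_jx_j=g\Big\}.$$

The ratio $P_j/Q_j$ increases with $j$. If $x_j>x_{j+1}$, replacing both by their $Q$-weighted mean therefore does not lower the objective. It strictly lowers $\sum Q_jx_j^2$. Hence some maximizer has $x_0\le\dots\le x_n$, and we add these constraints.

After splitting each $x_j$ along the pieces of $F$, this is a concave quadratic maximization of polynomial size. Such programs can be solved exactly in polynomial time [16]. Backward averaging under the fair bias then gives a strategy attaining the bound. Its stakes are legal because the $x_j$ are nonnegative and nondecreasing. This proves Theorem 1(a).

## 9 Conclusion

For a repeated favourable gamble and a general concave utility, the number of payoffs decides the complexity. With two, the tree recombines and the optimal bet is found in polynomial time. With three or more, whatever their sizes and probabilities, the optimal bet can encode any polynomial-space computation. When the odds vary, extraneous wealth alone takes the Kelly problem from one extreme to the other.

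Theorem 1 fixes the die, and Theorem 2 fixes the form of the utility. This note does not settle the complexity when both are fixed.
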